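\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ones}{\underline{1}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}

\begin{document}
\title{Equilibrium Throughput of Queues\\ in Observable Random Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the equilibrium throughput of an M/M/1-type queue in a Markov environment with $d$ phases, when arriving customers see the phase but not the queue length. Let $\bar\mu$ be the mean service rate and $w$ the largest expected sojourn time that a customer accepts. Assume that demand is high enough for some customers to balk in every phase, and that all service rates exceed $1/w$. Then the throughput tends to $\bar\mu-1/w$ both for very slow and for very rapid environments. We ask what happens in between. We prove that every equilibrium has throughput at least $\bar\mu/d-1/w$, and that the factor $1/d$ cannot be improved. In suitable extremal examples, almost full utilisation is restored by hiding the phase, by showing the queue length, or by charging an admission fee. For two phases with distinct service rates, the throughput lies strictly between the limiting value and one half of it, and we find its asymptotics in closed form as the arrival and service rates grow.
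\end{abstract}

\section{Introduction}

We consider a first-come first-served single-server queue whose rates are driven by an irreducible continuous-time Markov chain with phases $1,\dots,d$, where $d\ge2$. The chain has generator $A=(\eta_{ij})$, exit rates $\eta_i=\sum_{j\ne i}\eta_{ij}$ and stationary distribution $p=(p_i)$. In phase $i$, customers arrive at rate $\lambda_i>0$ and service is exponential with rate $\mu_i>0$. The \emph{capacity} of the server is $\bar\mu=\sum_ip_i\mu_i$. As in \cite{Naor,Edelson}, each customer either balks or joins and stays until served. Service is worth $R$ and time in the system costs $c_w$ per unit, so joining pays when the expected sojourn time is at most
$$
w=R/c_w .
$$

For $d=2$, Avrachenkov and Yechiali \cite{AY} analysed this game under four kinds of information: customers see the phase and the queue length (FO), only the queue length (QO), only the phase of the environment (EO), or neither (NO). They solved the EO case for very slow transitions and for rapid oscillations of the environment. Their two solutions have a feature in common. If customers randomise in both phases, the \emph{throughput}, i.e., the mean rate at which customers join, is the same at the two extremes, namely
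$$
X_\infty=\bar\mu-1/w .
$$
When $\bar\mu w$ is large, both limits thus predict that almost the whole capacity is used. It is natural to ask whether this remains true between the limits and, if not, how much of the capacity can be lost.

Call an equilibrium \emph{unsaturated} if some customers balk in every phase. We obtain the following answers.
\begin{itemize}
\item[(a)] For any $d$ and any transition rates, an unsaturated EO equilibrium has throughput at least $\bar\mu/d-1/w$ (Theorem~\ref{th:lower}, which also gives a bound for all other equilibria).
\item[(b)] The factor $1/d$ is best possible (Theorem~\ref{th:sharp}). There are systems in which every EO equilibrium uses about $1/d$ of the capacity, while the FO, QO and NO equilibria use almost all of it. In these systems a flat admission fee multiplies the rate at which customers join by almost $d$ (Corollary~\ref{cor:info}).
\item[(c)] For $d=2$ and $1/w<\mu_1<\mu_2$, the throughput of an unsaturated EO equilibrium lies strictly between $X_\infty/2$ and $X_\infty$ (Theorem~\ref{th:two}). If the arrival and service rates tend to infinity proportionally, the lost fraction of the capacity has an explicit positive limit (Theorem~\ref{th:large}).
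\end{itemize}

For constant rates, the throughputs of the observable and unobservable queues have been compared in \cite{ChenFrank,Shone}. Intermediate information about the queue length has been studied in \cite{Hu} and in \cite{DEL}, where it can yield a higher throughput than both extremes. Customers who see only the state of the server appear, e.g., in \cite{BurnetasEconomou} for setup times and in \cite{EM13} for a clearing system in alternating environment. An observable fluid queue with alternating service is treated in \cite{EM16}. That information can harm is also known for road networks \cite{Acemoglu}. Higher prices are known to raise throughput when congestion slows down service \cite{Castillo}, a mechanism that is absent here. We are not aware of earlier worst-case bounds on the equilibrium throughput in the EO case.

Without strategic behaviour, the model goes back to \cite{YechialiNaor}; see also \cite{Neuts,Gupta}. If only arrivals are modulated, the mean workload is at least that of the averaged queue. This is Rolski's theorem \cite{Rolski} on a conjecture of Ross \cite{Ross}. For (c) we prove a two-phase counterpart in which the service rate is modulated too (Proposition~\ref{prop:ross}). The related problem of equalising expected waiting times in a periodic queue has been studied in \cite{MaWhitt}. General background on queueing games can be found in \cite{HassinHaviv}.

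\section{EO case: basic relations}

Suppose that customers who see phase $i$ join with probability $a_i$. The joining rates are $x_i=a_i\lambda_i$, and $X=\sum_ip_ix_i$. We call $x$ \emph{stable} if $X<\bar\mu$, and then $X$ is the throughput. Only stable $x$ are considered below. Let $E$ and $L$ be the stationary phase and number of customers, and put
$$
p_{in}=\Prob[E=i,L=n],\qquad T_i(n)=\Prob[L\ge n\mid E=i],
$$
$$
m_i=\E[L\mid E=i],\qquad m=\E[L].
$$
By \cite[Chapter~6]{Neuts}, there is a nonnegative matrix ${\cal R}$ with spectral radius less than one such that $(p_{1n},\dots,p_{dn})=p(I-{\cal R}){\cal R}^n$. Equivalently,
\begin{equation}\label{eq:mg}
p_iT_i(n)=(p{\cal R}^n)_i,\qquad n\ge0 .
\end{equation}

It is convenient to let the server produce \emph{ticks} at rate $\mu_i$ in phase $i$, whether or not it is busy. Each tick removes the first customer, if there is one. Let $g_i(k)$ be the expected time during which exactly $k$ ticks have occurred, starting from phase $i$. With $M=\mathrm{diag}(\mu_i)$, a first-step analysis gives
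$$
g(k)=Q^k(M-A)^{-1}\ones,\qquad Q=(M-A)^{-1}M .
$$
The matrix $Q$ is stochastic, and $1/\mu_{\max}\le g_i(k)\le1/\mu_{\min}$. A customer who joins behind $n$ others in phase $i$ has expected sojourn time $s_i(n)=\sum_{k=0}^ng_i(k)$, as in \cite[Proposition~1]{AY}. Arrivals in phase $i$ see the law of $L$ given $E=i$ \cite{VanDoorn}. Hence their expected sojourn time is
\begin{equation}\label{eq:W}
W_i=\E[s_i(L)\mid E=i]=\sum_{k\ge0}T_i(k)\,g_i(k).
\end{equation}

An \emph{equilibrium} is a stable $x$ such that, for every $i$,
$$
W_i\le w\ \text{ if } a_i>0,\qquad W_i\ge w\ \text{ if } a_i<1 .
$$
It is unsaturated if $a_i<1$ for all $i$. We say that demand is \emph{ample} if $p_i\lambda_i\ge\bar\mu$ for all $i$. In that case stability forces every equilibrium to be unsaturated. None of our arguments needs uniqueness of the equilibrium.

Little's law reads
\begin{equation}\label{eq:little}
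m=\sum_ip_ix_iW_i .
\end{equation}
Therefore, in equilibrium,
\begin{equation}\label{eq:mwX}
m\le wX,\quad\text{with equality if the equilibrium is unsaturated.}
\end{equation}
Balancing the flows into and out of the set $\{E=i,L\ge n\}$, we get
\begin{equation}\label{eq:bal}
x_ip_{i,n-1}-\mu_ip_{in}=\sum_{j\ne i}p_j\eta_{ji}\bigl(T_i(n)-T_j(n)\bigr),\qquad n\ge1 .
\end{equation}
Summing over $i$, and then over $n$, gives
\begin{equation}\label{eq:level}
\sum_ix_ip_{i,n-1}=\sum_i\mu_ip_{in},\qquad \sum_i\mu_ip_{i0}=\bar\mu-X .
\end{equation}

\begin{lemma}\label{lem:tail}
For an integer $K\ge1$, let $t_K=\max_iT_i(K)$.
\begin{itemize}
\item[(i)] $T_i(n+K)\le t_KT_i(n)$ for all $i$ and $n\ge0$. Hence $m_i\le K/(1-t_K)$.
\item[(ii)] If $x\ne0$ and $x_i=0$, then $T_i(K)<t_K$ and $m_i<\max_jm_j$.
\item[(iii)] In equilibrium, $t_K\le w/\min_is_i(K)$. In particular, $t_K\le1/2$ whenever $K\ge2\mu_{\max}w$.
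\end{itemize}
\end{lemma}
\noindent{\bf Proof:}
By (\ref{eq:mg}), $p{\cal R}^K\le t_Kp$ componentwise. Multiplying by ${\cal R}^n$ gives (i).

If $x\ne0$, the chain $(E,L)$ is irreducible, so all $p_{in}$ are positive. If moreover $x_i=0$, the left side of (\ref{eq:bal}) is negative. Taking $n=K$ shows that $T_j(K)>T_i(K)$ for some $j$. Summing over $n$ shows that $m_j>m_i$ for some $j$. This is (ii).

Part (iii) is trivial for $x=0$. Otherwise, by (ii), $t_K$ is attained in a phase with $x_i>0$, and there $w\ge W_i\ge T_i(K)s_i(K)$.
\hfill$\Box$

\medskip

Next we check that equilibria exist, and that the common value $X_\infty$ of the two limits in \cite{AY} persists for any number of phases.

\begin{proposition}\label{prop:limits}
(i) An equilibrium always exists.

(ii) Let $\mu_{\min}w>1$, and replace $A$ by $\omega A$. Along any sequence of unsaturated equilibria with $\omega\to0$ or $\omega\to\infty$, we have $X\to X_\infty$.
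\end{proposition}
\noindent{\bf Proof:}
(i) The $W_i$ are continuous on the set of stable $x$. Indeed, $L$ is the supremum over $t\ge0$ of the number of joining customers minus the number of ticks in $(-t,0]$. If the arrival processes for all rates near $x$ are obtained by thinning one process with slightly larger stable rates, continuity follows by dominated convergence.

Let ${\cal C}=\{x:0\le x_i\le\lambda_i,\ X\le\bar\mu-\varepsilon\}$. A variational inequality with a continuous map on a nonempty compact convex set has a solution \cite{HS}. So there is $x\in{\cal C}$ with
$$
\sum_ip_i\bigl(W_i(x)-w\bigr)(y_i-x_i)\ge0\qquad\text{for all }y\in{\cal C}.
$$
A positive coordinate can always be decreased, so $W_i\le w$ when $x_i>0$. By (\ref{eq:little}), $m\le w\bar\mu$. If $X=\bar\mu-\varepsilon$, then (\ref{eq:level}) gives $\mu_{\min}\Prob[L=n]\le\varepsilon(\max_i\lambda_i/\mu_i)^n$ for all $n$. For small $\varepsilon$ this contradicts $m\le w\bar\mu$. Hence $X<\bar\mu-\varepsilon$, any coordinate $x_i<\lambda_i$ can also be increased, and $x$ is an equilibrium.

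(ii) We have $x\ne0$, since otherwise $W_i\le1/\mu_{\min}<w$. By Lemma~\ref{lem:tail}, the $T_i(n)$ decay geometrically, uniformly in $\omega$.

Let $\omega\to\infty$. Since $(M-\omega A)g(0)=\ones$, every limit point $y$ of $g(0)$ satisfies $Ay=0$ and $pMy=1$. Hence $g_i(k)\to1/\bar\mu$ for all $i,k$, and (\ref{eq:W}) gives $m_i+1=\bar\mu W_i+o(1)$. All $W_i$ are at least $w$, and by Lemma~\ref{lem:tail}(ii) the largest $m_i$ belongs to a phase with $W_i=w$. Thus $m\to\bar\mu w-1$.

Let $\omega\to0$. Then $g_i(k)\to1/\mu_i$ and $m_i+1=\mu_iW_i+o(1)$. If $x_i=0$ along a subsequence, (\ref{eq:bal}) gives $p_{in}\to0$ for $n\ge1$. Then $W_i\to1/\mu_i<w$, which is impossible. So eventually $W_i=w$ for all $i$, and again $m\to\bar\mu w-1$.

In both cases the claim follows from (\ref{eq:mwX}).
\hfill$\Box$

\section{EO case: any number of phases}

By (\ref{eq:mwX}), the throughput can be low only if the queue is short on average, although the expected wait is long in every phase. We now determine how far these two properties are compatible. Let
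$$
\pi_i=p_i\mu_i/\bar\mu
$$
be the share of the capacity supplied by phase $i$. Note that $\pi Q=\pi$.

\subsection{EO case: a lower bound on the throughput}

In the stationary system, let $Z_i$ be the number of customers present at time $0$ who were already present when the environment was last in phase $i$. Thus $Z_i\le L$, with equality when $E=i$. The next lemma compares $W_i$ with the \emph{unconditional} mean of $Z_i$. Its upper bound gives Theorem~\ref{th:lower}, and its lower bound gives Theorem~\ref{th:sharp}.

\begin{lemma}\label{lem:key}
Let $\beta_i=\mu_i/(\mu_i+\eta_i)$. For every stable $x$, every $i$ and every $K\ge1$,
$$
\beta_i^K(1-t_K)\,\E[Z_i]\ \le\ p_i\mu_iW_i\ \le\ 1+\E[Z_i].
$$
\end{lemma}
\noindent{\bf Proof:}
Let $L'$ be the queue length at the last time, up to time $0$, at which the environment was in phase $i$. Let $J$ be the number of ticks since that time. If $E=i$, then $L'=L$ and $J=0$. As service is in order of arrival, $Z_i=(L'-J)^+$. Decomposing at the last exit from phase $i$, we have
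\begin{multline*}
\Prob[E\ne i,\,L'=n,\,J=k]\\
=p_{in}\sum_{j\ne i}\eta_{ij}\int_0^\infty\Prob_j[\text{$k$ ticks and no visit to $i$ in }[0,t]]\,dt ,
\end{multline*}
where $\Prob_j$ refers to the environment started in phase $j$. So $\Prob[L'=n,J=k]$ is $p_{in}$ times a function of $k$. In other words, $L'$ is independent of $J$ and has the law of $L$ given $E=i$. Consequently,
\begin{equation}\label{eq:Z}
\E[Z_i]=\E\sum_{l\ge1}T_i(J+l).
\end{equation}

Let $B_k$ be the event that the $(k+1)$-st most recent tick before time $0$ occurred in phase $i$. Ticks in phase $i$ have intensity $p_i\mu_i$, so
$$
\Prob[B_k]=p_i\mu_i\int_0^\infty\Prob_i[\text{$k$ ticks in }(0,t]]\,dt=p_i\mu_ig_i(k).
$$
By (\ref{eq:W}), $p_i\mu_iW_i=\sum_kT_i(k)\Prob[B_k]$.

Going backwards from time $0$, we first meet $J$ ticks outside phase $i$, and then the $G$ ticks of the latest visit to phase $i$. The time-reversed environment is a Markov chain with the same exit rates. Hence $G$ is independent of $J$, and $\Prob[G\ge l]=\beta_i^l$. Since
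$$
\{J\le k<J+G\}\subseteq B_k\subseteq\{J\le k\},
$$
we obtain
$$
\E\sum_{l\ge0}\beta_i^{l+1}T_i(J+l)\ \le\ p_i\mu_iW_i\ \le\ \E\sum_{l\ge0}T_i(J+l).
$$
By (\ref{eq:Z}), the right side is at most $1+\E[Z_i]$. On the left we keep only the terms with $l<K$. Lemma~\ref{lem:tail}(i) gives
$$
\sum_{l=0}^{K-1}T_i(J+l)\ge(1-t_K)\sum_{l\ge0}T_i(J+l),
$$
and the lower bound follows from (\ref{eq:Z}).
\hfill$\Box$

\begin{theorem}\label{th:lower}
Every EO equilibrium satisfies
$$
X\ \ge\ \max_i\min\{p_i\lambda_i,\ p_i\mu_i-1/w\}.
$$
Every unsaturated EO equilibrium satisfies
\begin{equation}\label{eq:lower}
X\ \ge\ \bar\mu\max_i\pi_i-\frac1w\ \ge\ \frac{\bar\mu}{d}-\frac1w .
\end{equation}
\end{theorem}
\noindent{\bf Proof:}
If $a_i=1$, then $X\ge p_i\lambda_i$. If $a_i<1$, then $W_i\ge w$, and Lemma~\ref{lem:key} together with (\ref{eq:mwX}) gives $p_i\mu_iw\le1+m\le1+wX$.
\hfill$\Box$

\subsection{EO case: the lower bound is sharp}

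The bound (\ref{eq:lower}) guarantees only the capacity of a single phase. We show that, whatever the shares $\pi_i$, the rest of the capacity can indeed be lost.

Choose the time unit so that $w=1$. Fix a probability vector $\pi$ with positive entries. For a large integer $r$ and any $\bar\mu\ge r$, put $\phi=r^{-(d+1)}$ and
\begin{equation}\label{eq:family}
\begin{gathered}
p_1=1-(d-1)\phi,\qquad p_2=\dots=p_d=\phi,\qquad \mu_i=\bar\mu\pi_i/p_i,\\
\eta_{ij}=\phi/p_i\ \text{ if }|i-j|=1,\qquad \eta_{ij}=0\ \text{ if }|i-j|>1 .
\end{gathered}
\end{equation}
This is a birth-and-death environment with stationary distribution $p$, capacity $\bar\mu$ and shares $\pi$. Phase~1 is long and slow. The other phases are rare and fast, and each visit to them lasts about as long as customers are willing to wait.

\begin{theorem}\label{th:sharp}
There are constants $C$ and $r_0$, depending only on $d$ and $\pi$, such that for $\bar\mu\ge r\ge r_0$ every unsaturated EO equilibrium of the system (\ref{eq:family}) satisfies
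$$
\Bigl|\frac{X}{\bar\mu}-\max_i\pi_i\Bigr|\le\frac Cr .
$$
\end{theorem}
\noindent{\bf Proof:}
The lower bound on $X$ is (\ref{eq:lower}). It shows in particular that $x\ne0$ for large $r$. For the upper bound, put $b=\bar\mu/\phi$, $k=\lceil b/r\rceil$ and $K=dk\le2db/r$. Since $1/b\le\eta_i/\mu_i\le2/(\pi_{\min}b)$, Bernoulli's inequality gives
\begin{equation}\label{eq:beta}
\beta_i^K\ge1-\frac{4d}{\pi_{\min}r},\qquad 1-\beta_i^k\ge1-\frac1{1+k/b}\ge\frac1{2r}.
\end{equation}

First we show that a queue of length $K$ is unlikely in every phase. From a phase $j\ge2$, the environment leaves before the $k$-th tick with probability $1-\beta_j^k$, and it then moves to $j-1$ with probability at least $1/2$. Thus, from any phase, it reaches phase~1 after at most $(d-1)k$ ticks with probability at least $(4r)^{-(d-1)}$. In phase~1, the expected time until the $k$-th tick or the end of the visit, whichever comes first, is
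$$
\frac{1-\beta_1^k}{\eta_1}\ge\frac{p_1}{2r\phi}\ge\frac1{4r\phi}.
$$
Therefore $s_i(K)\ge(4r)^{-d}/\phi=r/4^d$ for all $i$. For $r\ge2\cdot4^d$, Lemma~\ref{lem:tail} now yields
\begin{equation}\label{eq:small}
t_K\le\frac{4^d}{r},\qquad \sum_{i\ge2}p_im_i\le2Kd\phi\le\frac{4d^2\bar\mu}{r}.
\end{equation}

Let $i$ be the smallest phase with $x_i>0$. We claim that $Z_i=L$ when $E=1$. This is clear if $i=1$. If $i>1$, then since its last visit to $i$ the environment has been in phases below $i$, where nobody joins. Hence $p_1m_1\le\E[Z_i]$. Since $W_i=1$, Lemma~\ref{lem:key} with (\ref{eq:beta}) and (\ref{eq:small}) gives
$$
p_1m_1\le\frac{\pi_i\bar\mu}{\beta_i^K(1-t_K)}=\pi_i\bar\mu\bigl(1+O(1/r)\bigr).
$$
By (\ref{eq:mwX}), $X=p_1m_1+\sum_{j\ge2}p_jm_j$, and (\ref{eq:small}) completes the proof.
\hfill$\Box$

\medskip

Informally, a backlog created in a fast phase occasionally survives into the slow phase. Customers cannot tell whether this has happened, and the risk keeps them away from a server that is usually idle.

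\subsection{Comparison with the FO, QO and NO cases, and with a fee}

The loss in Theorem~\ref{th:sharp} is caused by the information given to the customers. It can be removed by changing this information, or by charging for admission.

\begin{corollary}\label{cor:info}
For every $d\ge2$ and $\varepsilon>0$ there is a system with $d$ phases, ample demand and $\mu_{\min}w>1$, in which every EO equilibrium has throughput at most $(1/d+\varepsilon)\bar\mu$, whereas each of the following is at least $(1-\varepsilon)\bar\mu$:
\begin{itemize}
\item[(i)] the slow and rapid limit $X_\infty$;
\item[(ii)] the throughput of every equilibrium in the FO, QO and NO cases;
\item[(iii)] the throughput of every EO equilibrium when all joining customers pay a suitable positive fee, the same in all phases.
\end{itemize}
\end{corollary}
\noindent{\bf Proof:}
Take (\ref{eq:family}) with $\pi_i=1/d$ and $\lambda_i=d\mu_i$. Demand is ample and $\mu_{\min}w\ge r/d$. For large $r$, Theorem~\ref{th:sharp} gives the claim about the EO case, and (i) holds because $\bar\mu w\ge r$.

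In the NO case, let $a$ be the common joining probability. In equilibrium $a>0$ because $1/\mu_{\min}<w$, and $ad<1$ by stability. So customers are indifferent. The traffic intensity is $ad$ in every phase, and therefore $p_{in}=p_i(1-ad)(ad)^n$. The mean sojourn time is $m/X=1/(\bar\mu-X)$, which gives $X=X_\infty$.

In the FO and QO cases, customers balk if they see $n$ customers with $n+1>\mu_{\max}w$, so the queue is bounded. They join if $n+1<\mu_{\min}w$. Let $c_n=\sum_i\mu_ip_{in}$, so that $\sum_nc_n=\bar\mu$. Balancing the flows between levels gives $c_{n+1}=dc_n$ for $n+1<\mu_{\min}w$. Hence the unused capacity is $c_0\le\bar\mu/\lceil\mu_{\min}w\rceil\le\bar\mu d/r$. This proves (ii) for large $r$.

All these estimates are uniform in $\bar\mu\ge r$. Now fix a large $r$ and let $\bar\mu\to\infty$. Put $w'=r/\bar\mu$. The fee $c_w(w-w')$ replaces $w$ by $w'$. With $w'$ as the time unit, the service rates become $r\pi_i/p_i>1$ and do not depend on $\bar\mu$, while the generator of the environment becomes $(r/\bar\mu)A$. By Proposition~\ref{prop:limits}, $X/\bar\mu\to1-1/r$ along every sequence of equilibria. This proves (iii).
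\hfill$\Box$

\medskip

No throughput exceeds $\bar\mu$. Thus, by Theorem~\ref{th:lower}, for ample demand and $\bar\mu w\to\infty$, the factor $d$ is the largest possible gain over the EO case from any change of information or prices.

\section{EO case: two phases}

Now let $d=2$ and $\mu_1<\mu_2$. Write $\Delta=\mu_2-\mu_1$ and $\eta=\eta_1+\eta_2$, so that $p_1=\eta_2/\eta$ and $p_2=\eta_1/\eta$. The second eigenvalue of $Q$ is
$$
\delta=\frac{\mu_1\mu_2}{\mu_1\mu_2+\eta\bar\mu}\in(0,1),
$$
and $g_i(0)=(\mu_j+\eta)/(\mu_1\mu_2+\eta\bar\mu)$ for $j\ne i$; see \cite{AY}. The vector with entries $1/\mu_i-1/\bar\mu$ is annihilated by $\pi$, so it is an eigenvector of $Q$ for $\delta$. It follows that
\begin{equation}\label{eq:g2}
g_i(k)=\frac1{\bar\mu}+\Bigl(\frac1{\mu_i}-\frac1{\bar\mu}\Bigr)\delta^{k+1}.
\end{equation}
Put $\alpha=\bar\mu\Delta/(\mu_1\mu_2)>0$ and $f_i=\sum_{k\ge0}\delta^{k+1}T_i(k)>0$. Then
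\begin{equation}\label{eq:ppi}
p_1=\pi_1(1+\pi_2\alpha),\qquad p_2=\pi_2(1-\pi_1\alpha),
\end{equation}
and (\ref{eq:W}) becomes
\begin{equation}\label{eq:W2}
\bar\mu W_1=m_1+1+\pi_2\alpha f_1,\qquad \bar\mu W_2=m_2+1-\pi_1\alpha f_2 .
\end{equation}
Multiplying the first equation in (\ref{eq:level}) by $n$ and summing, we also get
\begin{equation}\label{eq:second}
\sum_ip_i(\mu_i-x_i)m_i=X .
\end{equation}

\subsection{EO case: arbitrary transition rates}

We begin with an inequality that does not involve equilibrium. It says that the time average of the expected sojourn time exceeds the mean sojourn time in the averaged M/M/1 queue.

\begin{proposition}\label{prop:ross}
Let $d=2$ and $\mu_1<\mu_2$. For every stable $x$,
$$
p_1W_1+p_2W_2>\frac1{\bar\mu-X}.
$$
\end{proposition}
\noindent{\bf Proof:}
The nonnegative $2\times2$ matrix ${\cal R}$ has real eigenvalues $\xi_1\ge|\xi_2|$. Let $y_n=T_2(n)-T_1(n)$, so that $y_0=0$. By (\ref{eq:mg}) and the Cayley--Hamilton theorem,
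$$
y_n=y_1\sum_{l=0}^{n-1}\xi_1^l\xi_2^{n-1-l}.
$$
The sum is nonnegative, so $y_n$ does not change sign. Put $D=m_2-m_1=\sum_ny_n$. Then $f_2-f_1=\vartheta D$ for some $\vartheta\in[0,1)$.

Let $\rho_i=x_i/\mu_i$ and $\bar\rho=\pi_1\rho_1+\pi_2\rho_2=X/\bar\mu$. Let also $m_\pi=\pi_1m_1+\pi_2m_2$ and $f=\pi_2f_1+\pi_1f_2$. Equation (\ref{eq:second}) says that $\sum_i\pi_i\rho_i(m_i+1)=m_\pi$, that is,
\begin{equation}\label{eq:mpi}
(1-\bar\rho)(m_\pi+1)=1+\pi_1\pi_2(\rho_2-\rho_1)D .
\end{equation}
By (\ref{eq:ppi}), the left side of Little's law (\ref{eq:little}) equals $m_\pi-\pi_1\pi_2\alpha D$. By (\ref{eq:W2}) and (\ref{eq:second}), its right side equals $m_\pi-\pi_1\pi_2\alpha(\rho_2f_2-\rho_1f_1)$. Hence
\begin{equation}\label{eq:D}
D=\rho_2f_2-\rho_1f_1=\bar\rho\,\vartheta D+(\rho_2-\rho_1)f .
\end{equation}
Next, (\ref{eq:ppi}) and (\ref{eq:W2}) give
$$
\bar\mu(p_1W_1+p_2W_2)=m_\pi+1+\pi_1\pi_2\bigl(\alpha^2f-\alpha(1+\vartheta)D\bigr).
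$$
We eliminate $m_\pi$ by (\ref{eq:mpi}) and $\rho_2-\rho_1$ by (\ref{eq:D}). The result is
$$
\bar\mu(p_1W_1+p_2W_2)-\frac1{1-\bar\rho}
=\frac{\pi_1\pi_2}{f}\Bigl(\frac{1-\bar\rho\vartheta}{1-\bar\rho}D^2-(1+\vartheta)\alpha fD+\alpha^2f^2\Bigr).
$$
The coefficient of $D^2$ is at least $1$, while $0<1+\vartheta<2$ and $\alpha f>0$. So the right side is positive.
\hfill$\Box$

\begin{theorem}\label{th:two}
Let $d=2$ and $1/w<\mu_1<\mu_2$. For all $\eta_1,\eta_2>0$, every EO equilibrium has $X<X_\infty$. Every unsaturated EO equilibrium also satisfies
\begin{equation}\label{eq:over}
x_1<\mu_1-\frac1w,\qquad x_2>\mu_2-\frac1w,
\end{equation}
and
$$
X>\frac{X_\infty}{1+p_1}>\frac{X_\infty}2 .
$$
\end{theorem}
\noindent{\bf Proof:}
Since $1/\mu_1<w$, we have $x\ne0$, and so $m_1,m_2>0$. Put $h_i=\mu_i-x_i-1/w$. Then $X_\infty-X=p_1h_1+p_2h_2$, and (\ref{eq:second}) reads $p_1m_1h_1+p_2m_2h_2=X-m/w$. Hence, for $j\ne i$,
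\begin{equation}\label{eq:h}
m_j(X_\infty-X)=(X-m/w)+p_ih_i(m_j-m_i).
\end{equation}
If $x_1,x_2>0$, then $W_1,W_2\le w$, and Proposition~\ref{prop:ross} gives $X<X_\infty$. If $x_i=0$, then $h_i>0$, and $m_j>m_i$ by Lemma~\ref{lem:tail}(ii). In this case $X<X_\infty$ follows from (\ref{eq:h}) and (\ref{eq:mwX}).

Suppose now that the equilibrium is unsaturated. Then $m_2>m_1$. For $x_1=0$ this is Lemma~\ref{lem:tail}(ii), and for $x_1>0$ it follows from (\ref{eq:W2}) and $W_1=w\le W_2$. As $X=m/w$, equation (\ref{eq:h}) with $i=1$ and $i=2$ gives $h_1>0>h_2$, which is (\ref{eq:over}).

Finally, $w\le W_1\le(m_1+1)/\mu_1$. Therefore
$$
X=\frac mw>\frac{m_1}w\ge\mu_1-\frac1w,\qquad X\ge p_2x_2>p_2\Bigl(\mu_2-\frac1w\Bigr).
$$
Multiplying the first inequality by $p_1$ and adding the second, we obtain $(1+p_1)X>X_\infty$.
\hfill$\Box$

\medskip

The constants $1$ and $1/2$ in the bounds on $X/X_\infty$ are best possible, by Proposition~\ref{prop:limits} and Corollary~\ref{cor:info}. The rates $\mu_i-1/w$ in (\ref{eq:over}) are those of the slow limit in \cite{AY}. Thus at any positive transition rates customers favour the fast phase more than they do in that limit, and the fast phase gains fewer customers than the slow phase loses.

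\subsection{EO case: large arrival and service rates}

The loss can be computed when many customers are served during one phase, and the phase durations remain comparable with $w$. We fix $\eta_1,\eta_2$ and $w$, and take arrival rates $N\lambda_i$ and service rates $N\mu_i$. The symbols $\mu_i$, $\bar\mu$ and $\Delta$ keep their unscaled meaning.

\begin{theorem}\label{th:large}
Let $d=2$ and $\mu_1<\mu_2$, and let $\tau$ be the positive root of
\begin{equation}\label{eq:tau}
\eta w\,\tau(\bar\mu+\tau)=\mu_1(\mu_2+\tau).
\end{equation}
Along any sequence of unsaturated EO equilibria with $N\to\infty$,
\begin{equation}\label{eq:loss}
\bar\mu-\frac XN\ \longrightarrow\
\min\Bigl\{\frac{p_1p_2\Delta^2\,\tau}{(\mu_1+\tau)(\mu_2+\tau)},\ \frac{p_1\mu_1\tau}{p_2\mu_2+\tau}\Bigr\}.
\end{equation}
\end{theorem}
\noindent{\bf Proof:}
By stability, $x_i/N$ is bounded. By Lemma~\ref{lem:tail}, the laws of $L/N$ given $E=i$ have uniformly exponential tails. It suffices to consider a subsequence along which these laws converge to those of random variables $Y_i$, and
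$$
\mu_i-x_i/N\to\gamma_i,\qquad \mu_i\Prob[L=0\mid E=i]\to u_i\ge0 .
$$
Let $\kappa=\eta\bar\mu/(\mu_1\mu_2)$. In the $N$-th system $\delta=1/(1+\kappa/N)$. So (\ref{eq:g2}) and uniform integrability give $W_i\to\E[\sigma_i(Y_i)]$, where
$$
\sigma_i(y)=\frac y{\bar\mu}+\Bigl(\frac1{\mu_i}-\frac1{\bar\mu}\Bigr)\frac{1-e^{-\kappa y}}{\kappa}.
$$
Note that $\sigma_i(0)=0$ and $\sigma_1(y)>\sigma_2(y)$ for $y>0$. For large $N$, (\ref{eq:over}) applies and shows that $x_2>0$. It also gives $\gamma_1\ge0\ge\gamma_2$. The equilibrium conditions imply
\begin{equation}\label{eq:limeq}
\E[\sigma_2(Y_2)]=w,\qquad \E[\sigma_1(Y_1)]\ge w,\qquad \gamma_1\le\mu_1,
\end{equation}
and at least one of the two inequalities is an equality.

Let $\varphi_i(v)=\E[e^{-vY_i}]$ for $v>0$. Multiply (\ref{eq:bal}) by $e^{-vn/N}/(Np_i)$, sum over $n\ge1$, and let $N\to\infty$. This yields the equations of a two-state fluid queue (cf.\ \cite{AMS}):
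\begin{equation}\label{eq:fluid}
u_i-\gamma_i\varphi_i(v)=\frac{\eta_i}{v}\bigl(\varphi_j(v)-\varphi_i(v)\bigr),\qquad j\ne i .
\end{equation}
Letting $v\to\infty$ gives $u_i=\gamma_i\Prob[Y_i=0]$. In particular, $u_2=0$.

Suppose that $\gamma_1\gamma_2=0$. By (\ref{eq:fluid}), $Y_1$ and $Y_2$ then have the same law, which by (\ref{eq:limeq}) is not concentrated at zero. Equation (\ref{eq:fluid}) for $i=1$ now forces $\gamma_1=0$. But then both inequalities in (\ref{eq:limeq}) are strict, a contradiction. Thus $\gamma_1>0>\gamma_2$.

Put $q=-p_2\gamma_2/(p_1\gamma_1)>0$. Adding the equations (\ref{eq:fluid}) with weights $p_i$ gives $\varphi_1=\Prob[Y_1=0]+q\varphi_2$, and so $\varphi_1=1-q+q\varphi_2$. The equation for $i=2$ becomes
$$
(1-q)\bigl(1-\varphi_2(v)\bigr)=\frac{q\gamma_1}{\eta_1}\,v\,\varphi_2(v).
$$
Hence $q<1$, and $Y_2$ is exponential with rate $\theta=\eta_1(1-q)/(q\gamma_1)$. Define $\tau$ by $\theta=\eta\tau/(\mu_1\mu_2)$. Then
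$$
\E[\sigma_2(Y_2)]=\frac{\mu_1(\mu_2+\tau)}{\eta\tau(\bar\mu+\tau)},\qquad
\E[\sigma_1(Y_1)]=q\,\frac{\mu_2(\mu_1+\tau)}{\eta\tau(\bar\mu+\tau)},
$$
and $\gamma_1=p_2\mu_1\mu_2(1-q)/(q\tau)$. So (\ref{eq:limeq}) says that $\tau$ solves (\ref{eq:tau}) and that
$$
q=\max\Bigl\{\frac{\mu_1(\mu_2+\tau)}{\mu_2(\mu_1+\tau)},\ \frac{p_2\mu_2}{p_2\mu_2+\tau}\Bigr\}.
$$
The limit of $\bar\mu-X/N$ is
$$
p_1\gamma_1+p_2\gamma_2=p_1\gamma_1(1-q)=\frac{p_1p_2\mu_1\mu_2}{\tau}\,\frac{(1-q)^2}{q}.
$$
This decreases in $q\in(0,1)$, and the two candidates for $q$ give the two terms of (\ref{eq:loss}).
\hfill$\Box$

\medskip

For given $p$ and $\mu$, the loss depends on the reward and on the speed of the environment only through the product $\eta w$. As $\eta w$ increases from $0$ to $\infty$, the root $\tau$ decreases from $\infty$ to $0$. The loss (\ref{eq:loss}) is positive and vanishes at both ends. Hence the effect of a fee in Corollary~\ref{cor:info} is not confined to extreme environments. With two phases, any $\mu_1\ne\mu_2$ and ample demand, some positive fee raises the throughput for all large $N$.

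The first term of (\ref{eq:loss}) is largest at $\tau=\sqrt{\mu_1\mu_2}$, where it equals $p_1p_2(\sqrt{\mu_2}-\sqrt{\mu_1})^2$. Therefore
\begin{equation}\label{eq:sqrt}
\lim_{N\to\infty}\frac XN\ \ge\ \bigl(p_1\sqrt{\mu_1}+p_2\sqrt{\mu_2}\bigr)^2 .
\end{equation}
Comparing the two terms at this $\tau$, we see that equality holds for one value of $\eta w$ whenever $p_2(\mu_2-\sqrt{\mu_1\mu_2})\le\mu_1$.

\section{Numerical example}

We first return to the example of \cite{AY}, in which $\lambda=(0.8,1.2)$, $\mu=(1,1.4)$, $p=(4/7,3/7)$ and $w=5/3$. Here $X=\frac2{35}(8a_1+9a_2)$, and both limits lie on the line $8a_1+9a_2=10$. By Theorem~\ref{th:two}, at all positive finite transition rates the equilibria lie strictly below this line, and the unsaturated ones have $a_1<1/2$ and $a_2>2/3$. This agrees with the point $(0.395,0.759)$ computed in \cite{AY} for $\eta_2=100$.

To illustrate Theorem~\ref{th:large}, take $\mu=(1,9)$, $p=(7/8,1/8)$ and ample demand, so that $\bar\mu=2$. The first term of (\ref{eq:loss}) is always the smaller one, and the formulas in the proof give
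$$
\eta w=\frac{9+\tau}{\tau(2+\tau)},\qquad \frac{x_1}N\to\frac{\tau}{9+\tau},\qquad \frac{x_2}N\to9+\frac7{1+\tau}.
$$
Some values are listed in Table~\ref{tab:ex}. The slow and rapid limits both predict full utilisation. At $\eta w=0.8$, however, $7/32$ of the capacity is lost and (\ref{eq:sqrt}) is an equality. On the whole range $\eta w<0.8$, a larger reward lowers the limiting throughput.

\begin{table}[ht]
\centering
\caption{Limits as $N\to\infty$ for $\mu=(1,9)$ and $p=(7/8,1/8)$.}
\label{tab:ex}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|ccccc}
$\eta w$ & 0.041 & 0.182 & 0.800 & 3.333 & 13.48\\ \hline
$\tau$ & 30 & 9 & 3 & 1 & 0.3\\
$x_1/N$ & 0.769 & 0.500 & 0.250 & 0.100 & 0.032\\
$x_2/N$ & 9.23 & 9.70 & 10.75 & 12.50 & 14.38\\
$X/(N\bar\mu)$ & 0.913 & 0.825 & 0.781 & 0.825 & 0.913
\end{tabular}
\end{table}

\section{Conclusion}

We have shown that, when customers see only the environment, the slow and rapid limits can greatly overestimate the equilibrium throughput. With $d$ phases and ample demand, the worst-case utilisation tends to exactly $1/d$ as $\bar\mu w\to\infty$. With two phases whose service rates are distinct and exceed $1/w$, every equilibrium throughput is below $X_\infty$, and for unsaturated equilibria the loss is explicit in the limit of large arrival and service rates.

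Our upper bound is proved for two phases only. We do not know whether the consequence $\max_iW_i\ge1/(\bar\mu-X)$ of Proposition~\ref{prop:ross} holds for every finite environment. It would also be interesting to find the worst-case utilisation when the number of phases is arbitrary but the ratio $\mu_{\max}/\mu_{\min}$ is bounded.

\end{document}
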